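\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\tip}{{\bf T}}
\newcommand{\sroel}{\mathcal{SROEL}(\sqcap,\times)}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ant}{\mathcal{A}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\pred}{\mathit{pred}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Self}{\mathit{Self}}

\begin{document}

\title{Ranking Concepts in ${\cal SROEL}$: Lower Bounds for Rational Closure and a Faster Construction for Consistent Closures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ranking Concepts in ${\cal SROEL}$}
\institute{}
\maketitle

\begin{abstract}
Giordano and Theseider Dupr\'e compute the rational closure of a simple $\sroel$ knowledge base of size $n$, with $d$ concepts under the typicality operator, by $O(d^2)$ exceptionality checks. A positive Datalog program can carry these out with $O(n^6)$ inferences. We prove that both exponents are optimal for methods of these kinds. A randomized algorithm that accesses the strict axioms only by checking the $d$ concepts against subsets of the defeasible inclusions needs $\Omega(d^2)$ checks. A positive Datalog program that computes exceptionality for all simple knowledge bases needs $n^{6-\varepsilon}$ inferences. In both cases the hard inputs have a consistent rational closure. We then show that $3d+1$ calls to rational entailment, and time $O(n^5)$, suffice to decide whether the closure is consistent and, if so, to compute its ranking. For propositional Horn knowledge bases the ranking takes time $O(dn)$, and time $O(n^{2-\varepsilon})$ is impossible unless the Orthogonal Vectors conjecture fails.
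\end{abstract}

\section{Introduction}

Rational closure \cite{LM92}, which corresponds to System Z \cite{Pearl90}, is one of the main ways of adding defeasible inheritance to Description Logics (DLs). It has been defined for expressive logics \cite{CS10,GGOP15,Britz19,Bonatti19} and for low complexity ones \cite{GT18,CSM19,CS26}. Its central step is a ranking of the defeasible inclusions. One checks which left hand sides are exceptional, discards the other inclusions, and repeats. With $d$ left hand sides this takes up to $d(d+1)/2$ checks. To our knowledge this quadratic bound has not been improved since \cite{Pearl90}, even for propositional Horn knowledge bases.

Giordano and Theseider Dupr\'e \cite{GT18} carry out the construction for $\sroel$, the logic underlying OWL EL, extended with a typicality operator $\tip$. They give a Datalog calculus for rational entailment and then add two parameters to its predicates, one for the concept being checked and one for the round. The resulting program is positive, and negation is used only afterwards, to read off the ranks. After a minor rewriting of one rule, it makes $O(d^2n^4)$, hence $O(n^6)$, inferences on a knowledge base (KB) of size $n$. In this logic the computed ranks need not be those of any model. The closure is then called inconsistent, and \cite{GT18} proposes consistency as the criterion for the construction to be meaningful.

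In this paper we study how far this construction can be improved. We first prove two unconditional lower bounds. An algorithm that sees the strict axioms only through exceptionality checks of the left hand sides needs $\Omega(d^2)$ checks, even if it is randomized and may use any subset of the defeasible inclusions in each check (Theorem~\ref{thm:checks}). A positive Datalog program that computes exceptionality, for all rounds and all simple KBs, needs $n^{6-\varepsilon}$ inferences, whatever its arity and even with order and arithmetic (Theorem~\ref{thm:datalog}). Both bounds are attained on KBs whose closure is consistent.

However, a method that leaves these two settings can save a factor $d$. We show that, when the closure is consistent, the rank of a satisfiable concept $A$ is either $\mu$ or $\mu+1$, where $\mu$ is the largest rank of a strictly more general left hand side, in a sense determined by rational entailment (Proposition~\ref{prop:gap}). Hence each concept has to be checked only once. With $3d+1$ calls to the calculus of \cite{GT18} we can decide whether the closure is consistent and, if it is, compute all ranks (Theorem~\ref{thm:linear}).

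For propositional Horn KBs this lowers the time for ranking from $O(d^2n)$ to $O(dn)$. The resulting exponent $2$ in $n$ is optimal under the Orthogonal Vectors conjecture (Theorem~\ref{thm:horn}), whereas the optimal exponent for positive Datalog is $3$.

\section{Rational closure in $\sroel$}\label{sec:prel}

We recall the definitions from \cite{GT18,Kr10}. Concepts are built from concept names, $\top$, $\bot$, nominals $\{a\}$ and $\exists R.\Self$ by conjunction and existential restriction. The {\em strict} axioms are concept inclusions, assertions, and role axioms $R\sqsubseteq T$, $R\circ R'\sqsubseteq T$, $R\sqcap R'\sqsubseteq T$, $C\times D\sqsubseteq T$ and $R\sqsubseteq C\times D$, subject to the restrictions on roles in \cite{Kr10}. We write $[k]$ for $\{1,\ldots,k\}$. Running times refer to a RAM.

A {\em ranked interpretation} $\M$ is a classical interpretation with a well-founded modular strict order on its domain. The domain is thus divided into nonempty levels $0,1,\ldots$, indexed by ordinals. We let $k_\M(C)$ be the lowest level containing an instance of $C$, and $\infty$ if $C$ is empty. The instances of $\tip(C)$ are the instances of $C$ on that level. {\em Rational entailment}, written $\models$, is truth in all ranked models. To {\em lower} an element $x$ is to move it to a new level below all others. This makes $x$ the only typical instance of each concept containing it, and does not change the typical instances of other concepts.

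A {\em simple} KB $K$ consists of a set $S$ of strict axioms, in which $\tip$ does not occur, and a set of defeasible inclusions $\tip(A)\sqsubseteq B$. We assume that $A$ and $B$ are concept names, counting $\top$ as a name, and that $S$ is in the normal form of \cite{Kr10}. This can be achieved in linear time with fresh names. Such an $A$ is an {\em antecedent}. We let $\Ant$ be the set of antecedents, $d=|\Ant|\geq 1$, and $n$ the size of $K$. For $P\subseteq\Ant$, the KB $K[P]$ consists of $S$ and the defeasible inclusions whose antecedent is in $P$.

\begin{definition}
A concept $C$ is {\em exceptional} for a KB $K'$ if $K'\models\tip(\top)\sqcap C\sqsubseteq\bot$. Let
\[
P_0=\Ant,\qquad E_i=K[P_i],\qquad P_{i+1}=\{A\in P_i\mid A\mbox{ is exceptional for }E_i\}.
\]
Then $\rank(C)$ is the least $i$ such that $C$ is not exceptional for $E_i$, and $\infty$ if there is none. The rational closure of $K$ is {\em consistent} if $K$ has a model $\M$ with $k_\M(A)=\rank(A)$ for all $A\in\Ant$.
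\end{definition}

Exceptionality is preserved when axioms are added, so $P_i=\{A\in\Ant\mid\rank(A)\geq i\}$. An inclusion $\tip(A)\sqsubseteq B$ belongs to the rational closure iff $\rank(A)=\infty$ or $E_{\rank(A)}\models\tip(\top)\sqcap A\sqsubseteq B$ \cite[Section~5]{GT18}. The left hand side of a query can be made an antecedent by adding $\tip(A)\sqsubseteq A$. We therefore concentrate on computing the ranks of the antecedents.

\begin{example}\label{exa:birds}
Let $S$ contain $\mathit{Sparrow}\sqsubseteq\mathit{Bird}$, $\mathit{Penguin}\sqsubseteq\mathit{Bird}$, $\mathit{JetPenguin}\sqsubseteq\mathit{Penguin}$ and $\mathit{Flier}\sqcap\mathit{Grounded}\sqsubseteq\bot$, and let the defeasible inclusions be
\[
\begin{array}{ll}
\tip(\mathit{Bird})\sqsubseteq\mathit{Flier}, & \tip(\mathit{Sparrow})\sqsubseteq\mathit{Small},\\
\tip(\mathit{Penguin})\sqsubseteq\mathit{Grounded},\qquad & \tip(\mathit{JetPenguin})\sqsubseteq\mathit{Flier}.
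\end{array}
\]
The ranks of the four antecedents are $0,0,1,2$. The construction checks $\mathit{JetPenguin}$ in each of three rounds.
\end{example}

A {\em Horn} KB is a simple KB without roles and individual names, so that $S$ is a set of propositional Horn clauses. In this case $A$ is exceptional for $K[P]$ iff $A$ is propositionally inconsistent with $S$ and the implications $A'\rightarrow B$, for $\tip(A')\sqsubseteq B$ in $K[P]$. Indeed, an element of level $0$ satisfies these implications, and a satisfying valuation gives a one-element model. The test takes time $O(n)$ \cite{DG84}.

The following property of ranks is standard \cite{LM92,GGOP15}. We include the proof to show that it holds for all simple KBs.

\begin{lemma}\label{lem:levels}
If $\M\models K$ and $k_\M(C)$ is finite, then $\rank(C)\leq k_\M(C)$.
\end{lemma}
\begin{proof}
Let $\M_i$ be $\M$ with the levels $0,\ldots,i$ merged. If $\M_i\models E_i$, then no concept with an instance on these levels is exceptional for $E_i$. In that case the antecedents in $P_{i+1}$ have no such instance, so their typical instances are the same in $\M$ and in $\M_{i+1}$, and $\M_{i+1}\models E_{i+1}$. Since $\M_0\models E_0$, the claim follows by induction. \qed
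\end{proof}

A {\em call} consists of a KB $K'$ and a concept $C$ of the form $\top$, $\tip(A)$ or $\tip(\top)\sqcap A$. It returns $\bot$ if $K'\models C\sqsubseteq\bot$, and otherwise the set of concept names $Z$ with $K'\models C\sqsubseteq Z$. An {\em exceptionality check} is a call $(K[P],\tip(\top)\sqcap A)$ with $P\subseteq\Ant$ and $A\in\Ant$.

Theorem~2 of \cite{GT18} states that a fixed positive Datalog program, applied to a normalized KB, derives $\mathit{inst}(a,Z)$ iff $Z(a)$ is rationally entailed. One run of this program answers a call, if we assert $C$ of a fresh individual. An {\em inference} of a program is a ground instance of a rule whose body holds in the least model. We split rule (4) of \cite{GT18} into
\[
\mathit{incons}\leftarrow\mathit{bot}(z),\mathit{inst}(u,z)\qquad\quad
\mathit{inst}(x,y)\leftarrow\mathit{incons},\mathit{inst}(x,z'),\mathit{cls}(y).
\]
Every rule instance is then determined by at most four constants, or by one input fact and at most three constants. So a call takes $O(n^4)$ inferences, and time $O(n^4)$ by \cite{DG84}.

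\section{Ranking by exceptionality checks}\label{sec:checks}

In this section we consider algorithms that know the defeasible inclusions but learn about $S$ only through exceptionality checks. A chain of exceptions as in Example~\ref{exa:birds} is easy for them: a check against a single defeasible inclusion can compare two antecedents, so the chain can be sorted. We prevent this by making the chain invisible unless three quarters of the defeasible inclusions are present.

Let $d=4h$, and let $\pi=(\pi_1,\ldots,\pi_h)$ be a sequence of distinct elements of $[d]$. Let $\pred(\pi_t)=\{\pi_1,\ldots,\pi_{t-1}\}$, and let $\pred(j)=\{\pi_1,\ldots,\pi_h\}$ if $j$ does not occur in $\pi$. The KB $K_\pi$ contains the following axioms, for $j\in[d]$:
\begin{align}
&\tip(A_j)\sqsubseteq B_j,\quad \top\times\top\sqsubseteq U,\quad \top\sqsubseteq\exists U.A_j,\quad \exists U.B_j\sqsubseteq B'_j;\label{ax:1}\\
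&\top\sqsubseteq G_{0,0},\quad G_{j-1,t}\sqsubseteq G_{j,t},\quad G_{j-1,t}\sqcap B'_j\sqsubseteq G_{j,t+1}\quad(0\leq t<j);\label{ax:2}\\
&G_{d,3h}\sqcap A_j\sqsubseteq A'_j;\label{ax:3}\\
&A'_j\sqsubseteq A_i,\quad A'_j\sqcap B_i\sqsubseteq\bot\quad(i\in\pred(j)).\label{ax:4}
\end{align}
Inclusions (\ref{ax:2}) count the nonempty $B_j$. Only (\ref{ax:4}) depends on $\pi$. For $X\subseteq[d]$, we write $(X,j)$ for the check of $A_j$ against $K_\pi[\{A_i\mid i\in X\}]$. We call $X$ {\em large} if $|X|\geq 3h$.

\begin{proposition}\label{prop:answers}
The check $(X,j)$ returns $\bot$ iff $X$ is large and meets $\pred(j)$. Its answer depends only on $X$, $j$ and $\pred(j)$, and only on $X$ and $j$ if $X$ is not large. Moreover, $\rank(A_j)=|\pred(j)|$, and the rational closure of $K_\pi$ is consistent.
\end{proposition}
\begin{proof}
Define $\M_X$ on the domain $\{x_1,\ldots,x_d\}$, with $x_j$ on level $|\pred(j)|$ and $U$ the total relation. The name $B'_j$ holds everywhere if $j\in X$, and $G_{j,t}$ holds everywhere if $|X\cap[j]|\geq t$. The element $x_j$ is in $A_j$, and it is in $B_j$ if $j\in X$. If $X$ is large, $x_j$ is also in $A_i$ and $A'_i$ for all $i\in\pred(j)\cup\{j\}$. There are no other memberships. All strict axioms hold, and $x_j$ is the only typical $A_j$, so the defeasible inclusions indexed by $X$ hold too.

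In every model of these axioms, $B_i$ is nonempty for each $i\in X$, by (\ref{ax:1}). It follows that every instance of $\tip(\top)\sqcap A_j$ belongs to all the names that $x_j$ belongs to in $\M_X$. If $X$ is large and $i\in X\cap\pred(j)$, such an instance is a typical $A_i$ and hence a $B_i$, which contradicts (\ref{ax:4}). In all other cases lowering $x_j$ in $\M_X$ preserves the axioms, so the answer is exactly the set of names of $x_j$.

By induction, $P_i$ consists of the $A_j$ with $j\notin\{\pi_1,\ldots,\pi_i\}$, for $i\leq h$, and $P_{h+1}=\emptyset$. This gives the ranks, and $\M_{[d]}$ witnesses consistency. \qed
\end{proof}

\begin{theorem}\label{thm:checks}
Consider a randomized algorithm that accesses the strict axioms only through at most $d^2/50$ exceptionality checks. For uniformly random $\pi$, it outputs the ranks of the antecedents of $K_\pi$ with probability $e^{-\Omega(d)}$.
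\end{theorem}
\begin{proof}
By averaging we may assume that the algorithm is deterministic. A correct output determines $\pi$, so we regard the output as a sequence $\pi'$. We append the check $([d]\setminus\{\pi'_1,\ldots,\pi'_{h-1}\},\pi'_h)$. There are now at most $q=0.32h^2+1$ checks.

Along a run we maintain a number $\ell$, initially $0$. While $\ell<h$, call a check $(X,j)$ a {\em hit} if $X$ is large, $X\cap\pred(j)=\emptyset$ and $j\notin\{\pi_1,\ldots,\pi_\ell\}$. After a hit, $\ell$ becomes the position of $j$ in $\pi$, or $h$ if $j$ does not occur in $\pi$. If the output is correct then $\ell$ reaches $h$, at the latest with the appended check. The {\em pattern} of a run in which $\ell$ reaches $h$ consists of the times $t_1<\cdots<t_r$ of its hits and the successive values $0=\ell_0<\ell_1<\cdots<\ell_r=h$.

Fix a pattern. By Proposition~\ref{prop:answers}, the answer to a check $(X,j)$ made before time $t_r$ that is not a hit can be computed from $\pi_1,\ldots,\pi_\ell$: either $X$ is not large, or $j$ is among these entries, or the answer is $\bot$. The answer to the $k$-th hit can be computed from $\pi_1,\ldots,\pi_{\ell_k}$. Hence, in runs with this pattern, the check $(X,j)$ made at time $t_k$ is a fixed function of $\pi_1,\ldots,\pi_{\ell_{k-1}}$. For the pattern to occur, $X$ must be large, and we must have
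\[
\pi_t\notin X\ \mbox{ for }\ell_{k-1}<t<\ell_k,\qquad\mbox{and}\qquad \pi_{\ell_k}=j\ \mbox{ if }k<r.
\]
Given the earlier entries, each entry of $\pi$ is uniform on at least $3h$ values, and a large set omits at most $h$ values. So each condition of the first kind has conditional probability at most $1/3$, and each of the second kind at most $1/(3h)$. The pattern therefore has probability at most
\[
3^{-(h-r)}(3h)^{-(r-1)}=3h\cdot3^{-h}h^{-r}.
\]
There are at most $2^hq^r/r!$ patterns with $r$ hits. Summing over $r$, the output is correct with probability at most $3h\,(2/3)^he^{q/h}$. This is $e^{-\Omega(h)}$, since $\ln(3/2)>0.4$. \qed
\end{proof}

\section{Exceptionality in positive Datalog}\label{sec:datalog}

A Datalog program sees the whole KB and may share work between checks, so Theorem~\ref{thm:checks} does not apply to it. In this section we show that, without negation, such sharing does not improve the exponent.

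\begin{definition}
A {\em positive calculus} for a class of simple KBs is a Datalog program without negation such that, for every $K$ in the class, $A\in\Ant$ and $0\leq i\leq d$, it derives $\mathit{exceptional}(A,i)$ iff $A$ is exceptional for $E_i$. Its input has one fact for each axiom, as in \cite{GT18}, and an arbitrary finite set of auxiliary facts that depends only on the signature and the defeasible inclusions of $K$.
\end{definition}

The auxiliary facts can supply numerals, an order on names, and arithmetic. By Proposition~2 of \cite{GT18}, the positive part of the program given there is a positive calculus for all simple KBs. It runs the entailment calculus for each pair $(A,i)$, and so makes $O(d^2n^4)$ inferences once rule (4) is split. For Horn KBs, forward chaining for each pair $(A,i)$ gives a positive calculus with $O(d^2n)$ inferences.

We will embed $m^c$ clique problems on $m$ vertices, one for each round, in KBs of size $O(m^{c+2})$, and show that they need disjoint sets of inferences. The cost of one clique problem is given by the next lemma. It is the monotone lower bound of Razborov \cite{Raz85} and of Alon and Boppana \cite{AB87}. We give their argument in a form that allows recursive rules.

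\begin{lemma}\label{lem:clique}
Fix $s\geq3$ and $b\geq1$. Let $\Gamma$ be a set of ground positive rules with at most $b$ body atoms each, let $J$ and $O$ be sets of atoms, and let $x_e$ be distinct atoms indexed by the two-element sets $e\subseteq[m]$. Suppose that, for every graph $G$ on $[m]$, the closure of $J\cup\{x_e\mid e\in G\}$ under $\Gamma$ meets $O$ iff $G$ has a clique of size $s$. Then $|\Gamma|=\Omega(m^s/(\log m)^{bs})$.
\end{lemma}
\begin{proof}
Assume that $m$ is large and $|\Gamma|\leq m^s$. Call a set of vertices {\em small} if it has fewer than $s$ elements. Let $\kappa=s^{-s}$ and $r=\lceil\kappa^{-1}(2s+1)\ln m\rceil$. A {\em sunflower with core} $V$ is a family of $r$ distinct sets whose pairwise intersections all equal $V$. For each atom $g$ we generate a family $F(g)$ of small sets, adding one new set at a time for as long as one of the following rules applies:
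\begin{itemize}
\item[(a)] add $\emptyset$ to $F(g)$ if $g\in J$, and add $e$ to $F(x_e)$;
\item[(b)] add to $F(g)$ a small superset of one of its members;
\item[(c)] for a rule $g\leftarrow g_1,\ldots,g_k$, add to $F(g)$ a small set that lies in all $F(g_t)$;
\item[(d)] if $g$ is the head of a rule and $F(g)$ contains a sunflower, add its core to $F(g)$.
\end{itemize}

We first show that $F(g)=\emptyset$ for $g\in O$. Colour the vertices independently and uniformly with $s-1$ colours, and call a set {\em rainbow} if its vertices have distinct colours. A use of (d) {\em fails} if the core is rainbow and no member of the sunflower is. Given a rainbow colouring of the core, the members are rainbow independently, each with probability at least $\kappa$. So a use fails with probability at most $(1-\kappa)^r\leq m^{-2s-1}$. There are at most $m^{2s}$ uses, so some use fails with probability at most $1/m<\kappa$.

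If $V\in F(g)$ with $g\in O$, there is thus a colouring in which $V$ is rainbow and no use fails. Let $G$ join all pairs of vertices of different colours. By induction on the generation process, an atom is in the closure for $G$ whenever its family has a rainbow member. Hence $g$ is in the closure, although $G$ has no clique of size $s$. This is a contradiction.

Next, each $F(g)$ has at most $s!\,r^s$ minimal members. If $g$ is not a head, it has at most one. If $g$ is a head, its minimal members contain no sunflower, by (d), so at most $k!(r-1)^k$ of them have size $k$, by the sunflower lemma \cite{ER60}.

Now let $W$ be a set of $s$ vertices, and let $G$ consist of the edges within $W$. Call $g$ {\em covered} if $F(g)$ contains a subset of $W$. The atoms in $J\cup\{x_e\mid e\in G\}$ are covered, and their closure contains an atom of $O$, which is not. So some rule $g\leftarrow g_1,\ldots,g_k$ has a covered body and an uncovered head. Choose minimal members $V_t\subseteq W$ of the $F(g_t)$. Their union is $W$, since otherwise it would be small and would belong to $F(g)$ by (b) and (c). Thus $W$ is determined by a rule and a choice of minimal members, and $\binom{m}{s}\leq|\Gamma|\,(s!\,r^s)^b$. \qed
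\end{proof}

We now define the KBs. Fix $c\geq2$, and let $m\geq5c$ and $N=m^c$. Below, $e$ ranges over the two-element subsets of $[m]$, $u$ over the tuples in $[m]^c$ with distinct entries, and $v,x,y,z$ over all tuples in $[m]^c$. A list of vertices is a {\em clique} if its entries are distinct and pairwise adjacent. The first group of axioms is
\begin{align}
&\tip(L_j)\sqsubseteq M_j\ \ (0\leq j\leq N),\quad L_{j+1}\sqsubseteq L_j,\ \ L_{j+1}\sqcap M_j\sqsubseteq\bot\ \ (0\leq j<N);\label{ax:5}\\
&\tip(A_e)\sqsubseteq B_e,\quad A_e\sqsubseteq L_0,\quad C\sqsubseteq A_e;\label{ax:6}\\
&\tip(C_u)\sqsubseteq C,\quad C_u\sqsubseteq C,\quad C_u\sqsubseteq Y_{k,u_k}\ \ (k\in[c]).\label{ax:7}
\end{align}
The $L_j$ form a chain of exceptions. An instance of $C_u$ on level $0$ records $u$ in the names $Y_{k,a}$, and it records in the names $B_e$ which of the inclusions $\tip(A_e)\sqsubseteq B_e$ are present.

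The second group tests whether $u$ extends to a clique of size $s=5c$ in the graph described by the $B_e$. Every tuple $x$ is an individual name, and for $k\in[c]$ and $a\in[m]$ we have
\begin{equation}\label{ax:8}
\begin{array}{ll}
\top\times\top\sqsubseteq U, & I_{k,x_k}(x,x),\\
\exists U.(C\sqcap B_e)\sqsubseteq\exists F_e.\Self,\qquad & \exists U.Y_{k,a}\sqsubseteq\exists H_{k,a}.\Self.
\end{array}
\end{equation}
For a role $Q$ and a tuple $v$ we define a role $\varphi_v(Q)$ as follows. Enumerate the pairs of distinct positions in a list $uvxz$ of length $4c$, and let $Q_0=Q$. For the $t$-th pair $\{p,p'\}$ take a fresh role $Q_t$. For each assignment of distinct vertices $a,a'$ to $p,p'$ that agrees with $v$ on the positions of $v$, add
\begin{equation}\label{ax:9}
\lambda(p,a)\circ\lambda(p',a')\circ F_{\{a,a'\}}\circ Q_{t-1}\circ\theta(p,a)\circ\theta(p',a')\sqsubseteq Q_t.
\end{equation}
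Here $\lambda(p,a)$ is $H_{k,a}$ if $p$ is the $k$-th position of $u$, and $I_{k,a}$ if it is the $k$-th position of $x$. Likewise $\theta(p,a)$ is $I_{k,a}$ if $p$ is the $k$-th position of $z$. In all other cases the factor is omitted. The role $\varphi_v(Q)$ is the last $Q_t$. Finally, for each $v$ take a fresh role $R_v$ and add
\begin{equation}\label{ax:10}
\varphi_v(U)\circ\varphi_v(U)\sqsubseteq R_v,\qquad C\sqcap\exists U.\exists\varphi_v(R_v).\top\sqsubseteq\bot.
\end{equation}

To see the effect of these axioms, fix $u$ and a graph $G$. Let the individuals be distinct, let $F_e$ for $e\in G$ and $H_{k,u_k}$ for $k\in[c]$ be the identity, and let the other $F_e$ and $H_{k,a}$ be empty. Give the remaining roles the least extensions allowed by the assertions and role axioms. Then $\varphi_v(Q)$ consists of the pairs of tuples $(x,z)$ in $Q$ for which $uvxz$ is a clique. So $\varphi_v(R_v)$ is nonempty iff $uvxy$, $uvyz$ and $uvxz$ are cliques for some $x,y,z$, that is, iff $uv$ extends to a clique of size $5c$.

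In the {\em Horn version} we let $s=2c$ and replace (\ref{ax:8})--(\ref{ax:10}) as follows. For each $v$ add $C\sqsubseteq Z_{v,0}$. For the $t$-th pair $\{p,p'\}$ of positions of $uv$, and for $a,a'$ as above, add
\[
Z_{v,t-1}\sqcap B_{\{a,a'\}}\sqcap Y_{p,a}\sqcap Y_{p',a'}\sqsubseteq Z_{v,t},
\]
omitting the $Y$ conjuncts for positions of $v$. For the last $t$ add $Z_{v,t}\sqsubseteq\bot$. From $C$, the $Y_{k,u_k}$ and the $B_e$ with $e\in G$, these axioms derive $\bot$ iff $u$ extends to a clique of size $2c$.

In either version, for $i\in[N]$ and a graph $G$ on $[m]$, let $K(i,G)$ consist of the axioms above together with
\begin{equation}\label{ax:11}
A_e\sqsubseteq L_j\ \mbox{ for all $e$ and }1\leq j<i,\qquad A_e\sqsubseteq L_i\ \mbox{ for }e\in G.
\end{equation}
Let $G^*$ be the complete graph and $K^*=K(N,G^*)$. We normalize the axioms other than (\ref{ax:11}) once and for all, which affects neither ranks nor consistency. The restrictions on roles are met, since there are no range restrictions and no role is included in $F_e$ or $H_{k,a}$. All the $K(i,G)$ are subsets of $K^*$, with the same signature and the same defeasible inclusions, and $K^*$ has size $O(m^{c+2})$.

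\begin{proposition}\label{prop:embed}
In $K(i,G)$, the concept $C_u$ is exceptional for $E_i$ iff $u$ extends to a clique of size $s$ in $G$. The rational closure of $K^*$ is consistent.
\end{proposition}
\begin{proof}
Let $j(e)=i$ for $e\in G$, and $j(e)=i-1$ otherwise. We build a model of $K(i,G)$. On each level $j\leq N$ put an element of $L_0,\ldots,L_j,M_j$. For each $e$, put on level $j(e)$ an element of $L_0,\ldots,L_{j(e)},M_{j(e)},A_e,B_e$. Put the individuals, if any, on level $N+1$. The concept $C$ and the roles $F_e$ are empty, and the other roles have their least extensions. By Lemma~\ref{lem:levels}, $\rank(L_j)\leq j$ and $\rank(A_e)\leq j(e)$.

If $\rank(L_j)=j<N$, then $E_j$ contains $\tip(L_j)\sqsubseteq M_j$, so every concept that $S$ includes in $L_{j+1}$ is exceptional for $E_j$. By induction both bounds are equalities. Hence $E_i$ contains $\tip(A_e)\sqsubseteq B_e$ exactly for $e\in G$, and $\tip(L_j)\sqsubseteq M_j$ exactly for $j\geq i$.

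In a model of $E_i$, an instance of $\tip(\top)\sqcap C_u$ therefore belongs to $C$, to the $Y_{k,u_k}$, and to $B_e$ for all $e\in G$. If $u$ extends to a clique of size $s$, this contradicts the second group of axioms. Otherwise, take a single element on level $0$, belonging to these names, to $C_u$, to all $A_e$, and to $L_0,\ldots,L_i,M_i$. Put the individuals on level $1$, and give the roles and the $Z_{v,t}$ their least extensions. By the analysis above this is a model of $E_i$, so $C_u$ is not exceptional.

In $K^*$ every $C_u$ is thus exceptional for $E_N$. Extend the first model by adding, for each $u$, an element on level $N+1$ that belongs to $C_u$, $C$, the $Y_{k,u_k}$, all $A_e$ and all $L_j$. Make the $H_{k,a}$ the identity or, in the Horn version, put the new elements in all $Z_{v,0}$. Since every $C\sqcap B_e$ is empty, this is a model of $K^*$. By Lemma~\ref{lem:levels}, $\rank(C_u)=N+1$, so the model witnesses consistency. \qed
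\end{proof}

\begin{theorem}\label{thm:datalog}
Let $\varepsilon>0$. Every positive calculus for simple KBs makes at least $n^{6-\varepsilon}$ inferences on arbitrarily large KBs with a consistent rational closure. Every positive calculus for Horn KBs makes at least $n^{3-\varepsilon}$ inferences on arbitrarily large Horn KBs.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the set of inferences on $K^*$. As the program is positive, $\Gamma$ contains the inferences on every $K(i,G)$. Let $J_i$ be the least model of the program on $K(i,G^*)$, and $J_0$ the one on $K(1,\emptyset)$. Since $K(i+1,\emptyset)=K(i,G^*)$, we have $J_0\subseteq J_1\subseteq\cdots\subseteq J_N$. Let $\Gamma_i$ consist of the members of $\Gamma$ with head in $J_i\setminus J_{i-1}$. These sets are pairwise disjoint.

The least model on $K(i,G)$ lies between $J_{i-1}$ and $J_i$. So each inference on $K(i,G)$ either has its head in $J_{i-1}$ or belongs to $\Gamma_i$. It follows that this least model is the closure of $J_{i-1}\cup\{x_e\mid e\in G\}$ under $\Gamma_i$, where $x_e$ is the fact for $A_e\sqsubseteq L_i$. By Proposition~\ref{prop:embed}, it contains one of the atoms $\mathit{exceptional}(C_u,i)$ iff $G$ has a clique of size $s$. Lemma~\ref{lem:clique} applies to each $\Gamma_i$, with $b$ the maximal body length in the program, and gives
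\[
|\Gamma|\geq\sum_{i=1}^N|\Gamma_i|=\Omega\bigl(m^{c+s}/(\log m)^{bs}\bigr).
\]
Here $c+s$ is $6c$, or $3c$ in the Horn version, while $n=O(m^{c+2})$. It remains to fix $c$ with $12/(c+2)<\varepsilon$ and to let $m$ grow. \qed
\end{proof}

\section{Ranking with a linear number of calls}\label{sec:linear}

The iterative construction is expensive because it checks an antecedent in every round until it stops being exceptional. In this section we use rational entailment from the whole of $K$ to predict that round, up to one. We first need a convexity property. An antecedent is {\em satisfiable} if it is nonempty in some model of $K$.

\begin{lemma}\label{lem:product}
If $A$ is satisfiable, then $K$ has a model with an instance of $\tip(A)$ that belongs to an antecedent $A'$ only if $K\models\tip(A)\sqsubseteq A'$.
\end{lemma}
\begin{proof}
Given two ranked models, form their direct product and order it lexicographically by the pair of levels. This order is well-founded and modular. By induction, the extension of a concept $C$ without $\tip$ is the product of its two extensions. By the choice of the order, the same holds for $\tip(C)$. As roles are also interpreted componentwise, every axiom true in both factors is true in the product.

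Now take a model with an instance of $\tip(A)$ and, for each $A'$ with $K\not\models\tip(A)\sqsubseteq A'$, a model with an instance of $\tip(A)$ outside $A'$. The tuple of these instances, in the product of these models, is as required. \qed
\end{proof}

We define a graph on the satisfiable antecedents, with an edge $A\rightarrow A'$ iff $K\models\tip(A)\sqsubseteq A'$. If $A\rightarrow A'$ and $A$ is nonempty in a model $\M$ of $K$, then so is $A'$, and
\begin{equation}\label{eq:edge}
k_\M(A')\leq k_\M(A).
\end{equation}
We write $A\rhd A'$ if $A\rightarrow A'$ and there is no path from $A'$ to $A$. This relation is acyclic. Let
\[
\mu(A)=\max\{\rank(A')\mid A\rhd A'\},\qquad\mbox{where }\max\emptyset=-1.
\]

\begin{proposition}\label{prop:gap}
Let $A$ be a satisfiable antecedent of a simple KB $K$.
\begin{itemize}
\item[(1)] $\rank(A)$ is finite, and $\rank(A)\leq\mu(A)+1$.
\item[(2)] If the rational closure of $K$ is consistent, then $\rank(A)\geq\mu(A)$.
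\end{itemize}
\end{proposition}
\begin{proof}
(1) By induction along $\rhd$ we may assume that $\mu(A)$ is finite. Let $i=\mu(A)+1$, and let $\M$ and $x$ be the model and the element given by Lemma~\ref{lem:product}. Consider an inclusion $\tip(A')\sqsubseteq B$ of $E_i$ such that $x$ belongs to $A'$. Then $A\rightarrow A'$. Since $\rank(A')\geq i>\mu(A)$, we do not have $A\rhd A'$, so there is a path from $A'$ to $A$. By (\ref{eq:edge}), $k_\M(A')=k_\M(A)$, which is the level of $x$. Hence $x$ is a typical $A'$ and belongs to $B$.

It follows that lowering $x$ gives a model of $E_i$. In this model $x$ is an instance of $\tip(\top)\sqcap A$, so $\rank(A)\leq i$.

(2) By (1), $A$ is nonempty in a model witnessing consistency. Apply (\ref{eq:edge}) to that model. \qed
\end{proof}

\begin{example}
In Example~\ref{exa:birds}, both $\mathit{Sparrow}$ and $\mathit{Penguin}$ have $\mu=0$, and their ranks are $0$ and $1$. So both values occur. Convexity is essential. If we take two renamed copies of the example and allow the disjunctive axiom $A\sqsubseteq\mathit{JetPenguin}_1\sqcup\mathit{JetPenguin}_2$ for a new antecedent $A$, then $\mu(A)=-1$ while $\rank(A)=2$.
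\end{example}

The following algorithm computes a candidate ranking $\rho$ and then tests it.

\smallskip\noindent
{\em Step 1.} Make the call $(K,\tip(A))$ for each $A\in\Ant$. This gives the satisfiable antecedents and the graph. List the satisfiable antecedents so that $A'$ precedes $A$ whenever $A\rhd A'$.

\smallskip\noindent
{\em Step 2.} Perform rounds $i=0,1,\ldots$ until every satisfiable antecedent has a value. Let $P$ be the set of antecedents without a value at the start of round $i$. Treat its satisfiable members $A$ in the listed order:
\begin{itemize}
\item if some $A'$ with $A\rhd A'$ has no value yet, skip $A$;
\item otherwise, if $A$ is marked, set $\rho(A)=i$;
\item otherwise, check whether $A$ is exceptional for $K[P]$; if so, mark $A$, and if not, set $\rho(A)=i$.
\end{itemize}
At the end, set $\rho(A)=\infty$ for the unsatisfiable $A$.

\smallskip\noindent
{\em Step 3.} Return $\rho$ if both of the following tests succeed, and ``inconsistent'' otherwise.
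\begin{itemize}
\item[(a)] Each $A$ with $\rho(A)>0$ is exceptional for $K[\{A'\mid\rho(A')\geq\rho(A)-1\}]$, where $\infty-1=\infty$.
\item[(b)] The following extension of $S$ has a model. Let $r$ be the largest finite value of $\rho$, or $0$ if there is none, and take fresh names with $\Lambda_0\sqsubseteq\Lambda_1\sqsubseteq\cdots\sqsubseteq\Lambda_r$. If $\rho(A)=\infty$, add $A\sqsubseteq\bot$. If $\rho(A)=i<\infty$, assert $A$ and $\Lambda_i$ of a fresh individual, add $\Lambda_i\sqcap A\sqsubseteq B$ for each $\tip(A)\sqsubseteq B$ in $K$, and add $\Lambda_{i-1}\sqcap A\sqsubseteq\bot$ if $i>0$.
\end{itemize}

\begin{theorem}\label{thm:linear}
Given a simple $\sroel$ KB, the algorithm decides whether its rational closure is consistent and, if so, returns the ranks of all antecedents. It makes at most $3d+1$ calls and runs in time $O(dn^4)$. If the closure is known to be consistent, Steps 1 and 2 suffice, with at most $2d$ calls.
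\end{theorem}
\begin{proof}
The first listed antecedent without a value is never skipped, so Step 2 ends within $2d$ rounds. It checks each antecedent at most once. Steps 1 and 3 make $d$ and at most $d+1$ calls, and all calls concern KBs of size $O(n)$. The remaining work takes time $O(dn)$, if we keep for each $A$ the number of $A'$ with $A\rhd A'$ that have no value.

Suppose that the closure is consistent. Then the unsatisfiable antecedents have rank $\infty$. We show, by induction on $i$ and along the list, that $P=P_i$ in round $i$ and that a satisfiable $A\in P_i$ receives the value $i$ iff $\rank(A)=i$. If $A$ is skipped, then some $A'$ with $A\rhd A'$ has rank above $i$, and so has $A$, by Proposition~\ref{prop:gap}(2). If $A$ was marked in an earlier round, then $\mu(A)\leq i-1$, and $\rank(A)=i$ by Proposition~\ref{prop:gap}(1). In the remaining case the check decides whether $\rank(A)=i$. Hence $\rho=\rank$ on $\Ant$. Test (a) succeeds by the definition of rank. For test (b), take a model witnessing consistency and interpret $\Lambda_i$ as the union of the levels up to $i$.

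Conversely, suppose that both tests succeed. Let $P'_i=\{A\mid\rho(A)\geq i\}$. By (a), every member of $P'_{i+1}$ is exceptional for $K[P'_i]$. By induction $P'_i\subseteq P_i$ for all $i$, so $\rho\leq\rank$. Take a model given by (b), and order its elements by the least $i$ for which they belong to $\Lambda_i$, with the remaining elements on top. For finite $\rho(A)$, the typical instances of $A$ are its instances in $\Lambda_{\rho(A)}$. The other antecedents are empty. So we obtain a model $\M$ of $K$, and for finite $\rho(A)$ Lemma~\ref{lem:levels} gives
\[
\rank(A)\leq k_\M(A)\leq\rho(A)\leq\rank(A).
\]
For $\rho(A)=\infty$ all three values are $\infty$. Thus the closure is consistent. \qed
\end{proof}

Step 3 is unnecessary for satisfiable KBs in a large fragment, which contains $\mathcal{EL}^\bot$. This follows by the usual disjoint union argument \cite{GGOP15,Bonatti19}.

\begin{proposition}\label{prop:union}
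If a simple KB has a model, and has no nominals and no axioms $C\times D\sqsubseteq T$, then its rational closure is consistent.
\end{proposition}
\begin{proof}
Take a model of $K$ and, for each antecedent $A$ of finite rank, a model of $E_{\rank(A)}$ with an instance $x_A$ of $\tip(\top)\sqcap A$. Their disjoint union, with the individual names interpreted in the first model, satisfies $S$. Put $x_A$ on level $\rank(A)$ and all other elements on one level above these. No level is skipped, since the sequence $P_i$ is constant once it repeats.

Let $P_\infty$ be the set of antecedents of infinite rank. They also have infinite rank in $K[P_\infty]$, which every component satisfies. So they are empty, by Proposition~\ref{prop:gap}(1) applied to $K[P_\infty]$. If $x_A$ belongs to an antecedent $A'$, then $\rank(A')\leq\rank(A)$. Hence the typical instances of an $A'$ of finite rank are elements $x_A$ with $\rank(A)=\rank(A')$. They satisfy the defeasible inclusions of $A'$, which belong to $E_{\rank(A)}$. \qed
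\end{proof}

\section{Horn knowledge bases}\label{sec:horn}

For a Horn KB each check in Step 2 takes time $O(n)$. To obtain the bound $O(dn)$ it remains to perform the $d$ calls of Step 1 together.

We maintain a partition of $\Ant$ into {\em classes}, initially singletons. For each $A$ we maintain the set $\cl(A)$ obtained from $A$ by forward chaining with $S$ and with the implications $A'\rightarrow B$, for all $\tip(A')\sqsubseteq B$ with $A'$ in the class of $A$. Here $\bot$ is treated as an ordinary atom. There is an {\em arc} from $A$ to each antecedent in $\cl(A)$.

We explore the arcs by path-based depth-first search \cite{Gabow00}. The search keeps a path of classes and scans an unscanned arc leaving a member of the last class. An arc to an unvisited antecedent extends the path. An arc to an earlier class on the path merges that class with all later ones, after which we update the sets $\cl(A)$ of the merged class. Other arcs are ignored. When the last class has no unscanned arc, it is removed from the path and {\em retired}. When the path is empty, we restart at an unvisited antecedent. At the end, call $A$ {\em dead} if a possibly empty sequence of arcs leads from it to some $A'$ with $\bot\in\cl(A')$.

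\begin{proposition}\label{prop:dfs}
The search takes time $O(dn)$. The dead antecedents are exactly the unsatisfiable ones, and the arcs between the others are exactly the edges $\rightarrow$.
\end{proposition}
\begin{proof}
For each $A$, implications are only ever added, so forward chaining with counters \cite{DG84} costs $O(n)$ over the whole run. Each of the at most $d^2$ arcs is scanned once. There are fewer than $d$ merges, and each takes time $O(d)$ to relabel. As $d\leq n$, the total is $O(dn)$.

Throughout the search, each class is strongly connected by arcs, and $K\models\tip(A)\sqsubseteq Z$ for all $Z\in\cl(A)$. To see that the second property is preserved, consider a model of $K$ in which $A$ is nonempty. By (\ref{eq:edge}), all members of the class of $A$ have the same lowest level. So a typical $A$ that belongs to such a member $A'$ is a typical $A'$, and it satisfies the implications of $A'$. In particular, dead antecedents are unsatisfiable.

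New arcs leave only the last class on the path. So at the end every arc stays within its class or leads to a class retired earlier. Suppose that some antecedent is not dead. For each such $A$ take an element $x_A$ that belongs exactly to the names in $\cl(A)$, and order these elements by the time at which their classes were retired. Dead antecedents are empty. For any other $A'$, the typical instances are its instances $x_A$ with $A$ in the class of $A'$, and these satisfy the defeasible inclusions of $A'$. Thus we have a model of $K$ in which each $x_A$ is a typical $A$. It shows that $A$ is satisfiable and that $K\models\tip(A)\sqsubseteq A'$ only if $A'\in\cl(A)$. \qed
\end{proof}

In the {\em Orthogonal Vectors} problem we are given two sets of $p$ vectors in $\{0,1\}^\ell$, and we ask whether a vector of the first set is orthogonal to a vector of the second. The Orthogonal Vectors conjecture says that, for every $\varepsilon>0$, this cannot be decided in time $p^{2-\varepsilon}\ell^{O(1)}$. It is implied by the Strong Exponential Time Hypothesis \cite{Wil05}.

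\begin{theorem}\label{thm:horn}
For Horn KBs, the ranks of all antecedents, and membership of an inclusion $\tip(A)\sqsubseteq B$ in the rational closure, can be computed in time $O(dn)$. Unless the Orthogonal Vectors conjecture fails, neither can be done in time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$, even when all ranks are $0$ or $1$.
\end{theorem}
\begin{proof}
Steps 1 and 2 take time $O(dn)$ by Proposition~\ref{prop:dfs}. If $K$ has a model, they return the ranks by Proposition~\ref{prop:union} and Theorem~\ref{thm:linear}. Otherwise all antecedents are exceptional for $E_0$, all ranks are $\infty$, and the output is again correct. Membership needs one further propositional Horn test.

For the lower bound, let $u$ range over the first set of vectors and $v$ over the second. We may assume that no $v$ is zero. Consider the axioms
\[
\begin{array}{l}
\tip(L)\sqsubseteq M,\qquad \tip(C_u)\sqsubseteq B,\qquad \tip(A)\sqsubseteq A,\\[2pt]
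C_u\sqsubseteq L,\qquad C_u\sqsubseteq Y_k\ \ (u_k=0),\qquad A\sqsubseteq C_u,\qquad A\sqcap M\sqsubseteq\bot,\\[2pt]
M\sqcap Y_{k_1}\sqcap\cdots\sqcap Y_{k_t}\sqsubseteq\bot\quad(k_1,\ldots,k_t\mbox{ the positions where $v$ is }1).
\end{array}
\]
After normalization they have size $O(p\ell)$. The concept $L$ has rank $0$. For $E_0$, the concept $A$ is exceptional, and $C_u$ is exceptional iff $u$ is orthogonal to some $v$. No antecedent is exceptional for $E_1$, where $M$ cannot be derived. So the ranks solve the instance. Moreover, $\rank(A)=1$, and $\tip(A)\sqsubseteq B$ belongs to the closure iff $E_1$ contains some $\tip(C_u)\sqsubseteq B$, that is, iff there is an orthogonal pair. \qed
\end{proof}

\section{Related Work}

The ranking procedure goes back to Lehmann and Magidor \cite{LM92} and to Pearl \cite{Pearl90}. It uses a quadratic number of satisfiability tests, which gives time $O(d^2n)$ for Horn rules. Eiter and Lukasiewicz \cite{EL00} study the complexity of default reasoning from conditional KBs and extend tractability to larger classes. The DL procedures in \cite{GT18,CSM19,Britz19} also test every remaining inclusion in every round. Bonatti \cite{Bonatti19} treats logics whose models are not closed under disjoint union by changing the definition of the ranking. We keep the definition of \cite{GT18}.

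Proposition~\ref{prop:gap} uses the fact that antecedents on a cycle of entailed inclusions have the same level. This is the semantic content of the Loop rule of Kraus, Lehmann and Magidor \cite{KLM90}, and it is built into the rules for rank comparison in \cite{GT18}. We are not aware of an earlier statement of the resulting bound on ranks.

The closest lower bounds are those of Kr\"otzsch \cite{Kr10}, who shows that materialization calculi for classical $\sroel$ need arity three for instance checking and four for classification. Theorem~\ref{thm:datalog} concerns exceptionality, counts inferences, and allows order and arithmetic. Monotone circuit bounds were transferred to Datalog by Afrati, Cosmadakis and Yannakakis \cite{ACY95}, and to query rewriting in \cite{KKPZ12}. Zhao et al.\ \cite{Zhao24} use cliques to bound the size of groundings over the tropical semiring. The division of the inferences among the rounds is in the spirit of the direct sum theorem of Galbiati and Fischer \cite{GF81} for monotone circuits. Their functions have disjoint inputs, whereas ours are restrictions to consecutive intervals of a chain of KBs.

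\section{Conclusions}

We have shown that the rational closure construction of \cite{GT18} has the optimal exponent in two settings: algorithms confined to exceptionality checks of antecedents, and positive Datalog programs that compute exceptionality for all simple KBs. On KBs with a consistent closure, a factor $d$ can nevertheless be saved by consulting rational entailment first. For Horn KBs this gives a quadratic algorithm, whose exponent is optimal under the Orthogonal Vectors conjecture.

Two questions remain open. We have not shown that the bound $O(n^5)$ of Theorem~\ref{thm:linear} is optimal. Also, when the closure is inconsistent our algorithm only reports this fact, and we do not know whether a linear number of calls suffices to compute the ranks in that case.

\end{document}
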